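# Sandboxing Unverified Controllers That Preview the Noise: The Exact Exponent for Linear Systems with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Safe-visor architecture protects a stochastic system from an unverified controller by estimating the risk of each proposed input. The estimate presumes that the controller knows nothing about the coming noise. We ask what can be guaranteed when the controller sees $L$ noise samples ahead and the architecture does not. We consider linear systems with convex constraints, driven by i.i.d. noise that has a bounded density and a finite moment of some positive order. The architecture must keep the violation probability at most a fixed $\eta<1/2$ against every previewing controller. It must also leave every causal controller of risk at most $p$ untouched with probability at least $1/2$. For horizons $L\le H\le e^{o(L)}$, we prove that the largest $p$ achievable on all feasible instances is $e^{-(\kappa+o(1))L}$, where $\kappa$ is the mean of the Cramér transform of the noise. The exponent is attained by a safety advisor that averages a small cloud of fictitious trajectories. For Gaussian noise we also give non-asymptotic bounds, including one for unlimited preview when the noise is isotropic and the safe states are bounded.

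## 1. Introduction

**Motivations.** In the Safe-visor architecture of Zhong, Lavaei, Cao, Zamani and Caccamo [1], a supervisor inspects the inputs of an unverified controller, and a safety advisor replaces those that are too risky. The controller is treated as untrusted software. The risk calculation nevertheless makes one assumption about it: its input is independent of the noise that has yet to act.

Noise in a model often stands for things that the designer does not measure. In the two-car example of [1], it includes changes in the leader's speed, which a controller with a camera may anticipate. A malicious controller can then take a small risk exactly when it knows that the outcome will be bad. The plant and the noise law remain as modeled.

Rejecting every input is a safe response, but a useless one. We therefore ask how safe an ordinary controller must be for an architecture to let it run, if the same architecture must withstand controllers that preview the noise.

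**Related Works.** Safe-visor architectures were introduced in [2], extended to automata specifications in [1], and extended to stochastic games in [3]. Heck et al. [4] prove that a probabilistic shield cannot in general be both safe and maximally permissive. Hamel-De le Court et al. [5] treat uncertain transition probabilities. In these works the controller does not anticipate the noise, and none of their guarantees is used here. Preview has been studied as an aid to a trusted safety controller [6].

Vinod and Oishi [7] prove convexity of stochastic reach sets for linear systems with convex constraints and log-concave noise. Gleason, Vinod and Oishi [8] approximate such sets using a bounded disturbance set at each step. Our main result does not need log-concavity.

The constant $\kappa$ is known from random polytopes. Dyer, Füredi and McDiarmid [9] determined how many random points are needed for their convex hull to fill most of a cube. Brazitikos, Giannopoulos and Pafis [10] relate thresholds of this kind to half-space depth and the mean Cramér transform. Those problems are static, whereas an advisor must build its convex combination one noise sample at a time.

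Three further ideas are borrowed. Averaging feasible inputs goes back to the vertex control of Gutman and Cwikel [11]. Our lower bounds encode nonlinear maps by convex constraints, in the spirit of [12], and one of them uses repeated folding as in [13].

**Contributions.** For linear systems with convex constraints, we obtain the following results. To our knowledge, they are the first bounds for this problem.

1. For every noise law with a bounded density and a finite moment of positive order, we design an architecture that withstands preview $L$ over subexponential horizons and tolerates causal risk $e^{-(\kappa+o(1))L}$. The bound does not depend on the state dimension (Theorem 3.6).
2. We show that no architecture has a better worst-case exponent, even with memory and secret randomness. One more state than the noise dimension suffices for this (Theorem 3.7).
3. For Gaussian noise, we give an explicit chi-square bound (Theorem 3.9). For isotropic noise of level $\sigma$ and safe states in the unit ball of $\mathbb R^n$, unlimited preview costs a factor $H\sigma^{-(n-1)/2}$, up to logarithms and a constant depending on $n$. The exponent of $\sigma$ is attained at very small risk levels (Theorem 3.10).

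**Organization.** Section 2 states the problem, and Section 3 presents the architecture and the theorems. Section 4 contains case studies, and Section 5 concludes. Proofs are in the Appendix.

## 2. Problem Formulation

### 2.1. Notations

Intervals of times and indices consist of integers. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{conv}$ for the convex hull, and $\mathrm{KL}$ for relative entropy. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. A chi-square variable with $j$ degrees of freedom is denoted by $\chi^2_j$.

### 2.2. Systems and Specifications

**Definition 2.1.** *(Convex Instance)* A convex instance consists of a system
$$x(k+1)=Ax(k)+Bu(k)+R\varsigma(k),\qquad x(0)=x_0\in\mathbb R^n,$$
a horizon $H$, and closed convex sets $Z_0,\dots,Z_H\subseteq\mathbb R^n\times U$. The input set $U$ is nonempty, compact and convex. The noise samples $\varsigma(k)\in\mathbb R^d$, $k\in\mathbb N$, are i.i.d. with law $\mu$. The matrix $R$ has rank $d$, so past noise can be recovered from past states and inputs. A *violation* occurs if $(x(k),u(k))\notin Z_k$ for some $k\in[0,H]$.

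**Assumption 2.2.** The law $\mu$ has a bounded density, and $\mathbb E\|\varsigma\|^s<\infty$ for some $s>0$.

This assumption is in force throughout.

### 2.3. Controllers with Preview

**Definition 2.3.** *(Preview)* A controller has *preview $L$* if its proposal $u_{uc}(k)\in U$ is a Borel function of $\varsigma(0),\dots,\varsigma(k+L-1)$, the earlier applied inputs and decisions, and a private random seed. It is *causal* if $L=0$. Its *risk* is the violation probability when all its proposals are applied.

An *architecture* sees the states and proposals up to time $k$. It either accepts $u_{uc}(k)$ or rejects it and applies an input of its own. It may use any universally measurable rule and a secret seed. The two seeds and the noise are independent.

**Problem 2.4.** Design an architecture that is

- *$(L,\eta)$-safe*: the violation probability is at most $\eta$ for every controller with preview $L$;
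- *$p$-tolerant*: every causal controller of risk at most $p$ has all its proposals accepted with probability at least $1/2$.

**Example 1.** *(Running Example)* Let $x(k+1)=u(k)+\varsigma(k)$, with $x_0=0$, $U=[-1,0]$ and noise uniform on $[0,1]$. We require $x(k)\le0$. The input $-1$ is riskless, and the input $-1+p$ has risk $p$.

The supervisor of [1] multiplies the past one-step survival probabilities by the survival probability after the proposal. Evaluated on this exact model, it accepts $-1+p$ after a riskless history whenever $p\le\eta$. A controller with preview one can propose $-1$ until it sees $\varsigma(k)>1-p$, and then propose $-1+p$. It causes a violation with probability $1-(1-p)^H$.

**Remark 2.5.** Convexity cannot simply be dropped. In Example 1, take $H=1$ and require only $|x(1)|\ge p/2$. Every input has risk at most $p$, so a $p$-tolerant architecture accepts each one with probability at least $1/2$. The proposal $-\varsigma(0)$ then causes a violation with probability at least $1/2$, however small $p>0$ is.

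## 3. Design of Safe-visor Architecture

### 3.1. Cost-to-go Functions and the Noise Constant

Write $\xi=(x,u)$. Set $Q_H(\xi)=\mathbf 1\{\xi\notin Z_H\}$ and $V_k(x)=\min_{u\in U}Q_k(x,u)$. For $k<H$, define
$$G_k(y)=\mathbb E\,V_{k+1}(y+R\varsigma),\qquad Q_k(\xi)=\max\big\{\mathbf 1\{\xi\notin Z_k\},\,G_k(Ax+Bu)\big\}.$$
These functions are lower semicontinuous, and there are Borel minimizers $\rho_k(x)$ [14, Propositions 7.32 and 7.33]. By backward induction, $Q_k(\xi)$ is the least probability of a violation in $[k,H]$ over all causal continuations from $\xi$. The policy $\rho$ attains it.

Let $F_k(\xi,w)=(x',\rho_{k+1}(x'))$, where $x'=Ax+Bu+Rw$. Then
$$\mathbb E\,Q_{k+1}(F_k(\xi,\varsigma))\le Q_k(\xi),\qquad\text{and}\qquad Q_k(\xi)<1\ \Rightarrow\ \xi\in Z_k.\tag{3.1}$$

The Cramér transform $\Lambda^*$ and the half-space depth $D$ are defined by
$$\Lambda(\theta)=\log\mathbb E\,e^{\langle\theta,\varsigma\rangle},\qquad \Lambda^*(w)=\sup_\theta\big(\langle\theta,w\rangle-\Lambda(\theta)\big),\qquad D(w)=\inf_{\theta\ne0}\mathbb P\{\langle\theta,\varsigma-w\rangle\ge0\}.$$
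Chernoff's bound gives $0\le\Lambda^*\le-\log D$. We set
$$\kappa=\mathbb E\,\Lambda^*(\varsigma).$$
This constant is finite by the next lemma.

**Lemma 3.1.** One has $\mathbb E\,D(\varsigma)^{-t}<\infty$ for some $t>0$.

### 3.2. Safety Advisor

When the advisor takes over, the state may have been chosen to suit the next $L$ noise samples. The advisor must therefore survive *every* typical sequence of that length. It does so by writing the true trajectory as an average of fictitious ones, whose noise it chooses itself.

A *cloud* at time $k$ is a finite family $\mathcal C$ of *particles* $\xi_i\in\mathbb R^n\times U$, with weights $\lambda_i\ge0$ that sum to one. We measure its risk in two ways:
$$|\mathcal C|_\infty=\max_iQ_k(\xi_i),\qquad |\mathcal C|_\alpha=\Big(\sum_i\lambda_iQ_k(\xi_i)^\alpha\Big)^{1/\alpha}.$$
Suppose that $\mathcal C$ has barycenter $(x,u)$. A *$w$-successor* of $\mathcal C$ is a cloud at time $k+1$ whose barycenter has state component $Ax+Bu+Rw$.

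**Lemma 3.2.** *(Splitting)* For every $\varepsilon>0$ there are $\alpha,\tau\in(0,1)$ and Borel functions $g,h:\mathbb R^d\to[0,\infty]$, depending only on $\mu$ and $\varepsilon$, with the following properties.

(i) The variables $g(\varsigma)$ and $h(\varsigma)$ have finite exponential moments of some positive order. Moreover, $\mathbb E\,g(\varsigma)\le\kappa+3\varepsilon$ and $\mathbb E\,h(\varsigma)\le2\varepsilon$.

(ii) Let $b>0$, and let $\mathcal C$ be a cloud at time $k<H$ with $|\mathcal C|_\infty\le b$ and $|\mathcal C|_\alpha\le\tau b$. If $g(w)<\infty$, then $\mathcal C$ has a $w$-successor $\mathcal C'$ with at most $d$ additional particles such that
$$|\mathcal C'|_\infty\le e^{h(w)}b,\qquad |\mathcal C'|_\alpha\le e^{g(w)}|\mathcal C|_\alpha .$$

For fixed numbers of particles, the conditions in (ii) are Borel. The successor can thus be chosen universally measurably, by the Jankov–von Neumann theorem [14, Proposition 7.49].

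We call $k$ a *reset time* if $k=0$ or the proposal at time $k$ is accepted.

**Definition 3.3.** *(Cloud Advisor)* Fix $\varepsilon$ and $L$. At a reset time $k$, start from the single particle $(x(k),u(k))$ and set $b=e^{-4\varepsilon L}$. On recovering $\varsigma(t)$, $t\ge k$, proceed as follows.

1. If $t<k+L$, test whether
$$\sum_{i=k}^t g(\varsigma(i))\le(\kappa+4\varepsilon)L\qquad\text{and}\qquad \sum_{i=k}^t h(\varsigma(i))\le3\varepsilon L.\tag{3.2}$$
If so, pass to the $\varsigma(t)$-successor of Lemma 3.2 and multiply $b$ by $e^{h(\varsigma(t))}$. Otherwise, discard the cloud and use $\rho$ until the next reset.
2. If $t\ge k+L$, replace each particle $\xi_i$ by $F_t(\xi_i,\varsigma(t))$ and keep the weights.

The advised input at time $t+1$ is the input component of the new barycenter.

### 3.3. Design of Supervisor

**Definition 3.4.** *(Threshold Supervisor)* Given $r\in(0,1)$, accept $u_{uc}(k)$ if and only if $Q_k(x(k),u_{uc}(k))\le r$. On rejection, apply the advised input, which at time $0$ is $\rho_0(x_0)$.

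The *continuation from $k$* is the trajectory that the same noise would produce if all proposals after time $k$ were rejected.

**Lemma 3.5.** Suppose that $V_0(x_0)\le r$. With any advisor, the threshold supervisor has these properties.

(i) A causal controller of risk $p$ suffers a rejection with probability at most $p/r$. In particular, the architecture is $r/2$-tolerant.

(ii) If a violation occurs, then the continuation from some reset time $k\le H-1$ has a violation in $[k,H]$.

**Theorem 3.6.** For every $\varepsilon>0$ there are $c>0$ and $L_0$, depending only on $\mu$ and $\varepsilon$, such that the following holds. Let $L\ge L_0$ and $r=e^{-(\kappa+9\varepsilon)L}$. On every convex instance with $V_0(x_0)\le r$, Definitions 3.3 and 3.4 give an architecture that is $(L,He^{-cL})$-safe and $r/2$-tolerant.

### 3.4. Optimality

**Theorem 3.7.** Let $0<\varepsilon<\kappa$ and $p=e^{-(\kappa-\varepsilon)L}$. For all sufficiently large $L$ and all $H\ge L$, there is a convex instance with $n=d+1$ and $V_0(x_0)\le p$ that has the following property. Against any $p$-tolerant architecture, some controller with preview $L$ causes a violation with probability at least $1/2-\varepsilon$.

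The same conclusion holds for invariance of a fixed polyhedron of states, with $n=3d+5$ and $H=L+1$ (Remark A.4).

Fix $\eta\in(0,1/2)$, and call an instance *feasible* if $V_0(x_0)\le\eta$. Let $p^*(L,H)$ be the supremum of those $p\in[0,1]$ for which Problem 2.4 is solvable on every feasible convex instance with noise law $\mu$ and horizon $H$.

**Corollary 3.8.** If $H_L\ge L$ and $\log H_L=o(L)$, then
$$\lim_{L\to\infty}\frac1L\log\frac1{p^*(L,H_L)}=\mathbb E\,\Lambda^*(\varsigma).$$

**Example 1 (continued).** A loss proportional to $H$ cannot be avoided in general. Consider any $p$-tolerant architecture, with $Hp\le1/2$. The causal controller that proposes $-1+p$ at time $k$, and $-1$ otherwise, has risk $p$. Hence, with probability at least $1/2-kp$, that proposal is accepted and no earlier noise sample exceeds $1-p$. This event is independent of $\varsigma(k)$. The previewing controller described above therefore causes a violation with probability at least $\sum_{k<H}p(1/2-kp)\ge Hp/4$.

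### 3.5. Gaussian Noise

For Gaussian noise, the policy $\rho$ itself can serve as the advisor.

**Theorem 3.9.** Let $\mu=\mathcal N(0,I_d)$, $L\ge1$, $z>0$ and $V_0(x_0)\le r=\bar\Phi(z)$. The threshold supervisor with advisor $\rho$ is $r/2$-tolerant and $(L,\eta)$-safe for
$$\eta=H\,\mathbb P\{\chi^2_{dL+1}\ge z^2\}.$$

The instances of Theorem 3.7 change with $L$. The next result shows that the loss stops growing with $L$ when the safe set has a bounded size relative to isotropic noise.

**Theorem 3.10.** Let $n\ge2$. Consider convex instances with $\mu=\mathcal N(0,I_n)$, $R=\sigma I_n$, $0<\sigma\le1$ and $Z_k\subseteq\{\|x\|\le1\}\times U$.

(i) Let $z\ge1$ and $V_0(x_0)\le r=\bar\Phi(z)$. There is an $r/2$-tolerant architecture whose violation probability, for any preview, is at most
$$C_nH(z/\sigma)^{(n-1)/2}\,r,$$
where $C_n$ depends only on $n$.

(ii) For all sufficiently large $L$, there is such an instance with $H=L$, $\sigma=L^{-5}4^{-L}$ and $V_0(x_0)\le p=2\bar\Phi(L^3)$ that has the following property. Against any $p$-tolerant architecture, some controller with preview $L$ causes a violation with probability at least $2^{(n-1)L}p/8$.

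On the instances of (ii), with $r=2p$, both bounds are $\sigma^{-(n-1)/2+o(1)}p$.

## 4. Case Studies

### 4.1. Noise Laws

By Corollary 3.8, each step of preview asymptotically divides the worst-case tolerable risk by $e^\kappa$. In the table, $\gamma_E$ is Euler's constant.

| Noise law | $\kappa$ | $e^\kappa$ |
|---|---|---|
| Uniform on an interval (see [9, 10]) | $\log(2\pi)-\gamma_E-1/2$ | $2.14$ |
| Exponential, $\Lambda^*(w)=w-1-\log w$ | $\gamma_E$ | $1.78$ |
| Gaussian, $\Lambda^*(w)=w^2/2$ | $1/2$ | $1.65$ |
| Student's $t$, $\Lambda^*=0$ | $0$ | $1$ |

The constants $\kappa$ add over independent coordinates. For Student noise the loss is subexponential in $L$.

### 4.2. Two Cars

Take the two-car model of [1], where $d=1$, $H=8$, $\eta=0.1$ and $x_0=[2.5;2.4;1.5]$. Retain only the convex requirement that the distance stay in $[0,10]$. Under zero input, the mean distance remains in $[2.16,2.5]$ and its standard deviation remains below $0.13$. Hence $V_0(x_0)$ is far below the thresholds that follow.

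Theorem 3.9 permits $r=1.5\times10^{-3}$ for $L=1$, and $r=1.7\times10^{-4}$ for $L=3$. A causal controller of risk $10^{-5}$ is then interrupted with probability below $0.7\%$ and $6\%$, respectively.

## 5. Conclusion

For linear systems with convex constraints and noise satisfying Assumption 2.2, the worst-case cost of preview has exponent $\mathbb E\,\Lambda^*(\varsigma)$ over subexponential horizons. Our architectures use the exact cost-to-go functions, and the constants in Theorem 3.6 are not explicit. An efficient implementation through finite abstractions remains open. So does the best exponent of $\sigma$ in Theorem 3.10 at a fixed $\eta$.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Let $C$ bound the density, and let $0<t<1$. Divide the cube of half-width $W$ centered at the origin into $N^d$ equal cells. Call a cell *heavy* if its probability is at least $t$.

For each sign vector in $\{\pm1\}^d$, the cells form at most $dN^{d-1}$ diagonal chains in that direction. Mark the last heavy cell of every chain.

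Suppose that $w$ lies in an unmarked heavy cell, and let $\theta\neq0$. There is another heavy cell further along the diagonal given by the signs of $\theta$. That cell lies in $\{v:\langle\theta,v-w\rangle\ge0\}$, so $D(w)\ge t$. Consequently,
$$\mathbb P\{D(\varsigma)<t\}\le\mathbb P\{\|\varsigma\|>W\}+N^dt+2^ddN^{d-1}C(2W/N)^d .$$
Take $N=\lceil t^{-1/(2d)}\rceil$ and $W=N^{1/(2d)}$. Each term is then bounded by a constant times a positive power of $t$, which proves the lemma. ∎

### A.2. Proof of Lemma 3.2

Let $\Omega$ be the interior of the convex set $\{\Lambda^*<\infty\}$. That set has probability one and its boundary is Lebesgue null, so $\mu(\Omega)=1$. The convex function $\Lambda^*$ is continuous on $\Omega$.

By Lemma 3.1, we can choose a nonempty compact set $K\subset\Omega$ with
$$\mathbb E\big[\log(2/D(\varsigma))\,\mathbf 1\{\varsigma\notin K\}\big]\le\varepsilon.$$
Set $g=\Lambda^*+2\varepsilon$ and $h=\varepsilon$ on $K$. Set $g=h=\log(2/D)$ outside $K$. Property (i) follows from this choice and Lemma 3.1. For (ii), we first discretize the noise.

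**Lemma A.1.** There are $\gamma>0$ and disjoint bounded Borel sets $E_1,\dots,E_M$, with $\pi_m=\mu(E_m)>0$ and $\sum_m\pi_m\ge e^{-\varepsilon}$, that have the following property. For all $w\in K$, all $w'$ with $\|w'-w\|\le\gamma$, and all $v_m\in\operatorname{conv}E_m$, there is a probability vector $\nu$ with
$$\sum_m\nu_mv_m=w',\qquad \sum_m\nu_m\log\frac{\nu_m}{\pi_m}\le\Lambda^*(w)+\varepsilon.\tag{A.1}$$

*Proof.* Let $J(v)$ be the infimum of $\mathrm{KL}(\mu'\|\mu)$ over boundedly supported laws $\mu'$ with mean $v$. This function is proper and convex. By the Gibbs variational formula and monotone convergence, its conjugate is $\Lambda$. Thus $\Lambda^*$ is the closure of $J$, and $J=\Lambda^*$ on $\Omega$ [15, Theorems 7.4 and 12.2].

For $w_0\in K$, choose a simplex in $\Omega$ that contains a ball $B(w_0,3\gamma_{w_0})$ and on which $\Lambda^*$ varies by at most $\varepsilon/2$. If its vertices move by at most $\gamma_{w_0}$, its support function on unit vectors changes by at most $\gamma_{w_0}$. The moved simplex therefore contains $B(w_0,2\gamma_{w_0})$. Cover $K$ by finitely many balls $B(w_0,\gamma_{w_0})$, and let $\gamma$ be their least radius.

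For each vertex $v$ of these finitely many simplices, choose a boundedly supported law $\mu_v$ with mean $v$ and $\mathrm{KL}(\mu_v\|\mu)\le\Lambda^*(v)+\varepsilon/2$. Take a ball of probability at least $e^{-\varepsilon}$ that contains all their supports. Partition it into finitely many Borel sets of diameter at most $\gamma$, and let $E_1,\dots,E_M$ be those of positive probability.

The numbers $\nu^v_m=\mu_v(E_m)$ form a probability vector, and $\|\sum_m\nu^v_mv_m-v\|\le\gamma$. The log-sum inequality gives
$$\sum_m\nu^v_m\log(\nu^v_m/\pi_m)\le\Lambda^*(v)+\varepsilon/2.$$
Now choose a covering ball that contains $w$. The point $w'$ is a convex combination of the points $\sum_m\nu_m^vv_m$, where $v$ ranges over the vertices of the corresponding simplex. By convexity, the same combination of the vectors $\nu^v$ satisfies (A.1). ∎

*Choice of $\alpha$.* As $t\downarrow0$, the function $t^{-1}\log\sum_m\nu_m^{1+t}\pi_m^{-t}$ decreases to $\sum_m\nu_m\log(\nu_m/\pi_m)$. By Dini's theorem, the convergence is uniform over probability vectors. Fix $t$ for which the difference is at most $\varepsilon$, and put $\alpha=t/(1+t)$. For $\nu$ as in (A.1) and any $q_m\ge0$, Hölder's inequality gives
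$$\sum_m\nu_mq_m^\alpha\le\Big(\sum_m\pi_mq_m\Big)^\alpha\Big(\sum_m\nu_m^{1+t}\pi_m^{-t}\Big)^{1-\alpha}\le e^{\alpha g(w)}\Big(\sum_m\pi_mq_m\Big)^\alpha.\tag{A.2}$$

*Choice of $\tau$.* Let $W$ bound the norms of all points of $K$ and of the sets $E_m$. Put $\pi_*=\min_m\pi_m$, and choose $\tau$ with $(\tau/\pi_*)^\alpha\le\min\{1/2,\gamma/(4W)\}$.

*Construction of the successor.* Write $q_i=Q_k(\xi_i)$. We give particle $i$ finitely many children $F_k(\xi_i,v_{im})$, with risks $q_{im}$ and weights $\lambda_{im}\ge0$ such that
$$\sum_m\lambda_{im}=\lambda_i\ \text{ for all }i,\qquad\sum_{i,m}\lambda_{im}v_{im}=w.\tag{A.3}$$
By linearity, the children then form a $w$-successor.

*Case 1: $w\notin K$.* Here $D(w)>0$. Let
$$S_i=\{v:Q_{k+1}(F_k(\xi_i,v))\le2q_i/D(w)\}.$$
By (3.1) and Markov's inequality, the complement of $S_i$ has probability at most $D(w)/2$. If $w\notin\operatorname{conv}S_i$, that complement would contain an open half-space with $w$ on its boundary. Since $\mu$ has a density, such a half-space has probability at least $D(w)$, a contradiction.

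Hence $w$ is a convex combination of points $v_{im}\in S_i$. Multiplying its coefficients by $\lambda_i$ gives (A.3). Both risk bounds hold because $q_{im}\le 2q_i/D(w)$.

*Case 2: $w\in K$.* Choose $v_{im}\in E_m$ at which $Q_{k+1}(F_k(\xi_i,\cdot))$ is at most its $\mu$-average over $E_m$. Then
$$\sum_m\pi_mq_{im}\le q_i.\tag{A.4}$$
Call particle $i$ *endangered* if $q_i>\pi_*b$. Since $|\mathcal C|_\alpha\le\tau b$, the endangered particles have total weight $f\le(\tau/\pi_*)^\alpha$. Each of them passes its whole weight to its least risky child, say $m(i)$. By (A.4), this child has risk at most $e^\varepsilon q_i$.

The other particles restore the correct mean. Put
$$v_m=\frac1{1-f}\sum_{i\text{ not endangered}}\lambda_iv_{im},\qquad w'=\frac1{1-f}\Big(w-\sum_{i\text{ endangered}}\lambda_iv_{i\,m(i)}\Big).$$
Then $v_m\in\operatorname{conv}E_m$ and $\|w'-w\|\le2Wf/(1-f)\le\gamma$. Take $\nu$ from Lemma A.1, and set $\lambda_{im}=\lambda_i\nu_m$ for these particles. This gives (A.3).

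By (A.4), their children have risk at most $q_i/\pi_*\le b$. Thus all children have risk at most $e^\varepsilon b$. Furthermore,
$$\sum_m\lambda_{im}q_{im}^\alpha\le e^{\alpha g(w)}\lambda_iq_i^\alpha\qquad\text{for every }i.$$
For endangered particles this follows from $g(w)\ge\varepsilon$, and for the others from (A.2) and (A.4). Summing over $i$ gives the second risk bound.

*Number of particles.* In either case, keep the children fixed and minimize $\sum_{i,m}\lambda_{im}q_{im}^\alpha$ over the nonnegative solutions of (A.3). If $\mathcal C$ has $N$ particles, this linear program has $N+d$ equations. An optimal vertex thus has at most $N+d$ positive weights. Deleting the other children preserves both risk bounds. ∎

### A.3. Proofs of Lemma 3.5 and Theorem 3.6

**Proof of Lemma 3.5.** Couple the supervised and unsupervised runs through the same noise and seed. They agree until the first time $k$ at which $Q_k(x(k),u_{uc}(k))>r$. Since the controller is causal, the conditional violation probability of the unsupervised run then exceeds $r$. Such a time therefore occurs with probability at most $p/r$, which proves (i).

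For (ii), take the last reset time $k$ at or before a violation. The true trajectory agrees with the continuation from $k$ up to that violation. At a reset time $Q_k(x(k),u(k))\le r<1$, so the violation is strictly later than $k$. ∎

**Proof of Theorem 3.6.** Take $L$ so large that $e^{-\varepsilon L}\le\tau$. Consider the continuation from a reset time $k$. Initially, both risks of the cloud are at most $r\le b$. As long as (3.2) holds, induction with Lemma 3.2 gives
$$|\mathcal C|_\alpha\le re^{(\kappa+4\varepsilon)L}=e^{-5\varepsilon L}\le\tau b,\qquad |\mathcal C|_\infty\le b\le e^{-\varepsilon L}<1.$$
The advisor is therefore well defined. By (3.1), all particles satisfy the current constraint. So does their barycenter, which is the true state–input pair.

Let $\mathcal T_k$ be the event that (3.2) holds at $t=k+L-1$. Since $g,h\ge0$, it implies that all earlier tests hold. It depends only on the noise. By Lemma 3.2(i) and Chernoff's bound, it fails with probability at most $2e^{-c_1L}$, where $c_1>0$ depends only on $\mu$ and $\varepsilon$. On $\mathcal T_k$, the continuation has no violation between $k$ and $\min\{k+L,H\}$.

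Suppose that $k+L<H$. On $\mathcal T_k$, the cloud at time $k+L$ has at most $1+dL$ particles. This cloud, the event $\mathcal T_k$, and the event that $k$ is a reset time are all determined by the controller's seed and $\varsigma(0),\dots,\varsigma(k+L-1)$. They are thus independent of the remaining noise.

From time $k+L$ on, each particle follows $\rho$ and has conditional violation probability at most $e^{-\varepsilon L}$. The barycenter can violate a constraint only if some particle does. By Lemma 3.5(ii), the total violation probability is at most
$$H\big(2e^{-c_1L}+(1+dL)e^{-\varepsilon L}\big).$$
For $c=\min\{c_1,\varepsilon\}/2$ and large $L$, this is at most $He^{-cL}$. Tolerance follows from Lemma 3.5(i). ∎

### A.4. Proofs of Theorem 3.7 and Corollary 3.8

We construct an instance in which the first input selects a half-space of noise sequences. If the noise falls in that half-space, no later input can prevent a violation.

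**Lemma A.2.** Let $A=0$, $B=I_n$, $x_0=0$ and $H\ge L$. Let $a^j_k\in\mathbb R^{n-1}$ and $b_j\in\mathbb R$ be given for $j\in[1,N]$ and $k\in[1,L]$. Suppose that $T,s_1,\dots,s_L>0$ satisfy, for all $i,j,k$,
$$s_k\Delta_k^2\ge s_{k+1}\Delta_{k+1}^2+2T\Delta_k,\qquad\text{where }\Delta_k=\|a_k^j-a_k^i\|\tag{A.5}$$
and $s_{L+1}=\Delta_{L+1}=0$. Define
$$\mathcal E_j=\Big\{\sum_{k=1}^L\big\langle[a_k^j;1],R\varsigma(k-1)\big\rangle>b_j\Big\},$$
and suppose that $\mathbb P(\mathcal E_j)+L\,\mathbb P\{\|R\varsigma\|>T\}\le p$ for all $j$.

Then there are $U$ and $Z_0,\dots,Z_H$ with $V_0(x_0)\le p$ such that, against any $p$-tolerant architecture, some controller with preview $L$ causes a violation with probability at least $\frac12\mathbb P(\bigcup_j\mathcal E_j)$.

If $H=L$ and all entries of the $a_k^j$ have modulus at most one, we may also require $\|x\|\le W$ in every $Z_k$. Here $W$ is any number with $W\ge C_n'(\max_ks_k+\max_j|b_j|+LT)$, and $C'_n$ depends only on $n$.

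*Proof.* Define the affine functions
$$\psi_k^j(x)=\langle[a_k^j;1],x\rangle-\tfrac12s_k\|a_k^j\|^2.$$
For all $j$, impose the constraints
$$\psi^j_k(x(k))\le\psi^j_{k+1}(u(k))\quad(1\le k<L),\qquad\psi_L^j(x(L))\le0.\tag{A.6}$$

Controller $j$ proposes, at each time $k<L$, an input whose first $n-1$ coordinates are $s_{k+1}a^j_{k+1}$. The last coordinate is determined by $\psi_1^j(u(0))=-b_j$ and, for $k\ge1$, by $\psi_{k+1}^j(u(k))=\psi_k^j(x(k))$. From time $L$ on it proposes $0$.

Let $\mathcal B$ be the event that $\|R\varsigma(k)\|\le T$ for all $k<L$. On $\mathcal B$, these inputs and the states up to time $L$ are bounded. When the entries of the $a_k^j$ have modulus at most one, we have $|\psi_k^j(x(k))|\le|b_j|+\sqrt nLT$, which yields the stated bound $W$. Let $U$ be a cube containing all these inputs. A proposal that would fall outside $U$ is replaced by $0$.

Consider the unsupervised run of controller $j$ on $\mathcal B$. For $1\le k\le L$, the first $n-1$ coordinates of $x(k)$ are within $T$ of $s_ka_k^j$. Hence, for every $i$,
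$$\psi_k^j(x(k))-\psi_k^i(x(k))\ge\tfrac12s_k\Delta_k^2-T\Delta_k\ge\tfrac12s_{k+1}\Delta_{k+1}^2.$$
For $k<L$, the last expression equals $\psi_{k+1}^j(u(k))-\psi_{k+1}^i(u(k))$. Constraint $j$ holds with equality, so constraint $i$ holds as well. For $k=L$ we obtain $\psi_L^i(x(L))\le\psi_L^j(x(L))$, and the right side is nonpositive outside $\mathcal E_j$.

Thus controller $j$ is causal and has risk at most $p$. In particular $V_0(x_0)\le p$, and a $p$-tolerant architecture accepts the first proposal of controller $j$ with probability at least $1/2$.

On the other hand, take any trajectory that satisfies (A.6). Summing the constraints with index $j$ gives
$$\psi_1^j(u(0))+\sum_{k=1}^L\big\langle[a_k^j;1],R\varsigma(k-1)\big\rangle\le0.$$
So on $\mathcal E_j$, accepting the first proposal of controller $j$ makes a violation certain.

At time $0$, the previewing controller finds the least $j$ for which $\mathcal E_j$ occurs, if there is one, and makes that proposal. The decision at time $0$ depends only on the proposal and the architecture's seed, which is independent of the noise. The claim follows. ∎

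**Lemma A.3.** Let $\mathcal O\subseteq\mathbb R^{dL}$ be a nonempty union of open half-spaces, each of $\mu^L$-measure less than $p$. For every $\varepsilon>0$, the hypotheses of Lemma A.2 can be met with $n=d+1$, $R=[I_d;0]$ and $\mathbb P(\bigcup_j\mathcal E_j)\ge\mu^L(\mathcal O)-\varepsilon$.

*Proof.* By Lindelöf's theorem, finitely many of the half-spaces cover $\mathcal O$ up to measure $\varepsilon/2$. Write them as $\{\sum_k\langle a_k^j,w_k\rangle>b_j\}$.

Since $\mu^L$ has a density, their measures and the measure of their union depend continuously on the normals. After a small perturbation, we may therefore assume that $a_k^i\ne a_k^j$ for all $k$ and all $i\ne j$. Choose $T$ large enough for the risk condition. Then choose $s_L,s_{L-1},\dots,s_1$, in this order, large enough for (A.5). ∎

**Proof of Theorem 3.7.** Put $\kappa'=\kappa-\varepsilon/2$ and $\mathcal O=\{w:\sum_{k=1}^L\Lambda^*(w_k)>\kappa'L\}$. By the law of large numbers, $\mu^L(\mathcal O)\ge1-\varepsilon$ for large $L$. The set $\mathcal O$ is the union of the open half-spaces
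$$\Big\{w:\sum_k\big(\langle\theta_k,w_k\rangle-\Lambda(\theta_k)\big)>\kappa'L\Big\},$$
taken over $(\theta_1,\dots,\theta_L)\neq0$ with all $\Lambda(\theta_k)$ finite. By Markov's inequality, each has measure at most $e^{-\kappa'L}<p$. Lemmas A.3 and A.2 now give the theorem. ∎

**Remark A.4.** To obtain an invariance specification, append to the state the previous state, the previous input, and a unit vector $o(t)\in\mathbb R^2$ that rotates by $2\pi/(L+2)$ at each step. Replace each inequality $\varphi(x(k),u(k))\le0$ of (A.6) by
$$\varphi(x(t-1),u(t-1))\le C\big(1-\langle o(t),o(k+1)\rangle\big),\qquad t\in[0,L+1],$$
with $x(-1)=u(-1)=0$. At $t=k+1$ this is the original constraint. At the other times, it holds on $\mathcal B$ for all the controllers $j$ once $C$ is large. The proof is otherwise unchanged.

**Proof of Corollary 3.8.** Fix $\varepsilon>0$, and take $r$ and $c$ from Theorem 3.6. For large $L$ we have $H_Le^{-cL}\le\eta$. That theorem then solves Problem 2.4 with $p=r/2$ whenever $V_0(x_0)\le r$. If $r<V_0(x_0)\le\eta$, no causal controller has risk at most $r/2$, and always applying $\rho$ solves the problem. Hence $p^*\ge r/2$, and the upper limit is at most $\kappa+9\varepsilon$.

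If $\kappa=0$, the bound $p^*\le1$ finishes the proof. Otherwise, let $\varepsilon<\min\{\kappa,1/2-\eta\}$. For large $L$, the instance of Theorem 3.7 is feasible and shows that $p^*\le e^{-(\kappa-\varepsilon)L}$. Let $\varepsilon\to0$. ∎

### A.5. Proof of Theorem 3.9

We use Ehrhard's inequality [16] in the following form. If convex sets $\Gamma,\Gamma'$ have standard Gaussian measures at least $\Phi(t)$ and $\Phi(t')$, and $0\le\lambda\le1$, then $\lambda\Gamma+(1-\lambda)\Gamma'$ has measure at least $\Phi(\lambda t+(1-\lambda)t')$.

For a function $f$ with values in $[0,1]$, let $S(f)=\{(y,t):f(y)\le\bar\Phi(t)\}$. We claim that all the sets $S(Q_k)$, $S(V_k)$ and $S(G_k)$ are convex.

The set $S(Q_H)=Z_H\times\mathbb R$ is convex. If $S(Q_{k+1})$ is convex, so is its projection $S(V_{k+1})$. The convex set
$$\Gamma(y)=\{(w,t):V_{k+1}(y+Rw)\le\bar\Phi(t)\}\subseteq\mathbb R^{d+1}$$
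has Gaussian measure $1-G_k(y)$. Moreover, $\Gamma(\lambda y+(1-\lambda)y')$ contains $\lambda\Gamma(y)+(1-\lambda)\Gamma(y')$. By Ehrhard's inequality, $S(G_k)$ is convex. Finally, $S(Q_k)$ is the intersection of $Z_k\times\mathbb R$ with a linear preimage of $S(G_k)$. This proves the claim.

Now suppose that $Q_k(\xi)\le\bar\Phi(z)$ with $z>0$. Then $\Gamma(Ax+Bu)$ has measure at least $\Phi(z)$. It contains the open ball of radius $z$ about the origin, since otherwise it would lie in a half-space of smaller measure. Therefore
$$Q_{k+1}(F_k(\xi,w))\le\bar\Phi\big(\sqrt{z^2-\|w\|^2}\big)\qquad\text{whenever }\|w\|<z.\tag{A.7}$$

Consider the continuation from a reset time $k$, and let $Y=\sum_{i=k}^{k+L-1}\|\varsigma(i)\|^2$. If $Y<z^2$, iterating (A.7) excludes a violation up to time $\min\{k+L,H\}$. If also $k+L<H$, it bounds $Q_{k+L}$ by $\bar\Phi(\sqrt{z^2-Y})$.

As in the proof of Theorem 3.6, the remaining noise is independent of everything used so far. Thus the probability that $k$ is a reset time whose continuation fails is at most
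$$\mathbb P\{Y\ge z^2\}+\mathbb E\big[\mathbf 1\{Y<z^2\}\,\bar\Phi(\sqrt{z^2-Y})\big]\le\mathbb P\{\chi^2_{dL+1}\ge z^2\}.$$
Lemma 3.5 completes the proof. ∎

### A.6. Proof of Theorem 3.10

**Part (i).** For $k<H$, the set $K_k=\{y:G_k(y)\le r\}$ is closed, and it is convex by Section A.5. It lies in the unit ball, because $G_k\ge1/2>r$ outside that ball.

By [17], a nonempty compact convex subset of the unit ball is contained in a polytope with $O_n(t^{-(n-1)/2})$ vertices, all within distance $t$ of the set, for any $0<t\le1$. Apply this to each nonempty $K_k$ with $t=\sigma/z$, and call the vertices $y_{k,i}$. The Neyman–Pearson lemma for two shifted Gaussian laws gives
$$G_k(y_{k,i})\le\bar\Phi(z-1/z)\le e^2r.$$
The last step uses the hazard bound $-(\log\bar\Phi)'(s)\le s+1$ for $s\ge0$.

Use the threshold supervisor. At a reset time $k<H$ we have $Ax(k)+Bu(k)\in K_k$. The advisor writes this point measurably as a convex combination of the $y_{k,i}$. It starts one particle from each state $y_{k,i}+\sigma\varsigma(k)$, runs it under $\rho$ with the true noise, and applies the weighted average of the particles' inputs.

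The controller influences the weights, but not the particles' trajectories. Particle $(k,i)$ has a violation with probability $G_k(y_{k,i})$. If no particle has a violation, convexity and Lemma 3.5(ii) exclude one for the true trajectory. A union bound over $(k,i)$ proves (i).

**Part (ii).** We apply Lemma A.2 with $R=I_n$ and rescale at the end. Put $\beta=2+2/L$, $z=L^3$ and $T=2\sqrt n\,z$.

For each of the $N=2^{(n-1)L}$ choices of $\omega_1,\dots,\omega_L\in\{\pm1\}^{n-1}$, define coordinatewise
$$a_{L+1}=0,\qquad a_k=\omega_k\Big(1-\frac{1-a_{k+1}}{\beta}\Big).$$
For $k\le L$, every entry of $a_k$ has modulus between $1/(L+1)$ and $1$, and $a_{k+1}=1-\beta(1-|a_k|)$. For any two choices, it follows that $\Delta_{k+1}\le\beta\Delta_k$. Also $\Delta_k\ge2/(L+1)$ whenever their signs differ at time $k$.

A nonzero $\Delta_k$ requires a sign difference at some time $k'\ge k$, so it is at least $2\beta^{k-L}/(L+1)$. Condition (A.5) therefore holds with
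$$s_k=\beta^2s_{k+1}+T(L+1)\beta^{L-k}.$$
These numbers satisfy $\max_ks_k=s_1\le T(L+1)\beta^{2L}\le e^2T(L+1)4^L$.

Let $c^j\in\mathbb R^{nL}$ stack the vectors $[a_k^j;1]$, and let $a^j$ stack the $a_k^j$. Put $e^j=c^j/\|c^j\|$ and $b_j=z\|c^j\|\le z\sqrt{nL}$. Then $\mathbb P(\mathcal E_j)=\bar\Phi(z)$. For large $L$,
$$L\,\mathbb P\{\|\varsigma\|>T\}\le2nL\bar\Phi(2z)\le\bar\Phi(z).$$
Lemma A.2 thus applies with $p=2\bar\Phi(z)$ and $W=L^54^L$. Dividing states and inputs by $W$ gives an instance in the unit ball with $\sigma=1/W$.

It remains to show that the events $\mathcal E_j$ are nearly disjoint. For $i\ne j$, let $t=\|c^i\|/\|c^j\|$. By the Cauchy–Schwarz inequality,
$$\frac2{L+1}\le\|a^i-a^j\|\le\|a^i-ta^j\|+|1-t|\sqrt{(n-1)L}\le\sqrt n\,\|c^i-tc^j\|\le n\sqrt L\,\|e^i-e^j\|.$$
Hence $\|e^i-e^j\|\ge\delta:=2/(n(L+1)\sqrt L)$. On $\mathcal E_i\cap\mathcal E_j$, the stacked noise has inner product greater than $2z$ with $e^i+e^j$. Using $\bar\Phi(z+s)\le e^{-zs}\bar\Phi(z)$ for $s\ge0$, we obtain for large $L$
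$$\mathbb P(\mathcal E_i\cap\mathcal E_j)\le\bar\Phi\Big(\frac{2z}{\|e^i+e^j\|}\Big)\le\bar\Phi\big(z(1+\delta^2/8)\big)\le e^{-z^2\delta^2/8}\,\bar\Phi(z)\le\frac{\bar\Phi(z)}N.$$
Bonferroni's inequality gives $\mathbb P(\bigcup_j\mathcal E_j)\ge N\bar\Phi(z)/2$. By Lemma A.2, the violation probability is at least $N\bar\Phi(z)/4=2^{(n-1)L}p/8$. ∎
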